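\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Uad}{\mathbb{U}_{ad}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\W}{\mathcal{W}}

\title{Bilinear pointwise tracking in three dimensions\\ is NP-hard with a single tracking point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global solution of an optimal control problem in which the control is the reaction coefficient of a semilinear elliptic PDE and the state is tracked at one point. On every bounded Lipschitz domain in $\mathbb{R}^3$, and for every admissible nonlinearity including zero, we prove that approximating the optimal value to inverse polynomial accuracy is strongly NP-hard. The input consists of a piecewise constant source, the desired value, the regularization parameter, and the upper control bound. We then consider the linear equation with nonnegative controls, on rational polytopes in two and three dimensions. There, the same task takes polynomial time if the upper control bound stays bounded, if the regularization parameter vanishes, or if the source has one sign. In three dimensions, adding the convex Tikhonov term thus turns a tractable problem into an NP-hard one.
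\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the complexity of solving a bilinear pointwise tracking problem to global optimality. Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and fix one point $t\in\Omega$. For a desired value $y_t\in\mathbb{R}$ and a parameter $\alpha\ge0$, set
\begin{equation}\label{eq:cost}
J(y,u):=\frac12\,(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 .
\end{equation}
The task is to minimize $J$ over all pairs that satisfy the state equation
\begin{equation}\label{eq:state}
-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and the bounds
\begin{equation}\label{eq:box}
u\in\Uad:=\{v\in L^2(\Omega):\ \ta\le v\le\tb\ \text{ a.e.~in }\Omega\}.
\end{equation}
Here $f\in L^2(\Omega)$, and $a$ is as in section~\ref{sec:assumptions}. This is the one-point case of the problem introduced by Ot\'arola, Quero, and Sasso \cite{OQS}.

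The theory available for this problem is local. Optimality conditions of first and second order are derived in \cite{OQS}, and finite element approximations of local solutions are analyzed in \cite{OQS2}; see \cite{KV,CCM} for distributed observations. Much less is known about global solutions of nonconvex elliptic control problems. They may fail to be unique \cite{Pighin,CH}. For additive controls, a small adjoint state certifies global optimality \cite{ADH}. For the bilinear term in \eqref{eq:state}, McCormick relaxations give lower bounds intended for branch and bound \cite{LM,PM}. Such bounds matter in coefficient identification, where regularization theory requires global minimizers \cite{KM}.

It is therefore natural to ask whether an efficient global method can exist. NP-hardness is known for algebraic analogues, such as interval linear systems \cite{RK} and physical design problems \cite{AVB}. In those results the matrix is part of the input and carries the combinatorial problem. They do not apply to \eqref{eq:cost}--\eqref{eq:box}, where the operator is the Laplacian on a fixed domain, the maximum principle holds, and a single number is observed. Indeed, for $\alpha=0$ the maximum principle reduces the problem to two monotone equations.

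We show that the problem is nevertheless hard, and we identify features that the hardness requires. Our results are the following.
\begin{itemize}[leftmargin=*]
\item \emph{NP-hardness.} Fix any bounded Lipschitz domain $\Omega\subset\mathbb{R}^3$, any $t\in\Omega$, and any admissible $a$ and $\ta$. Let $f$, $y_t$, $\alpha$, and $\tb$ be the input, with resolution and magnitude bounded by $M$. Then computing the optimal value within $1/M$ is NP-hard, with $M$ written in unary (Theorem~\ref{thm:hard}). This covers the equation $-\Delta y+uy=f$ with $0\le u\le\tb$ and $\alpha=1$.
\item \emph{Many local solutions.} In the same setting, there are instances with at least $2^{M^c}$ local solutions (Corollary~\ref{cor:many}).
\item \emph{Tractable classes.} Let $a\equiv0$, $\ta\ge0$, and let $\Omega$ be a rational Lipschitz polytope in dimension two or three. The optimal value can be computed within $1/M$ in polynomial time if $\tb$ stays bounded, if $\alpha=0$, or if $f$ has one sign (Theorem~\ref{thm:easy}). In the first case the degree of the polynomial depends on the bound for $\tb$, but not on $f$, $y_t$, or $\alpha$.
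\item \emph{Uniqueness.} Let $a\equiv0$, $\ta\ge0$, and let $\tb$ lie below a threshold that depends only on $\Omega$ and $t$. Then there is exactly one stationary control for all $f$, $y_t$, and $\alpha>0$ (Corollary~\ref{cor:unique}).
\end{itemize}
To our knowledge, no hardness result with a bounded number of observations was known for such problems. The polynomials in our reduction have large degree, and the statements concern the worst case. We do not settle the planar problem with unbounded $\tb$, nor the problem with two or more tracking points and bounded $\tb$.

Several ingredients come from elsewhere. The combinatorial core is the classical reduction of \textsc{Clique} to the partially ordered knapsack problem \cite{JN}. The convexity of solution sets with a prescribed sign goes back to \cite{OP}; see also \cite{AVB2}. Gridding a fixed number of concave directions is the method of \cite{Vavasis}, and the passage from hidden convexity to global guarantees for gradient methods is studied in \cite{FHH}. The main new step is to realize binary variables, wires, crossings, and a knapsack constraint through the source term alone.

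The paper is arranged as follows. Section~\ref{sec:notation} fixes the notation, the assumptions, and the input format. Section~\ref{sec:state} expresses the observation through a Green function. The reduction occupies section~\ref{sec:hard}, and section~\ref{sec:easy} treats the tractable classes.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product on the domain of the functions involved. The indicator of a set $E$ is $\chi_E$, the mean over $E$ is $\fint_E$, and $s_+:=\max\{s,0\}$. The positive constants $c$ and $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend at most on $\Omega$, $t$, $a$, and $\ta$, unless we state otherwise.

\subsection{Assumptions}\label{sec:assumptions}
We adopt the hypotheses of \cite{OQS}, with $a(\cdot,0)$ absorbed into $f$.
\begin{enumerate}[label=(A.\arabic*)]
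\item\label{A1} The function $a:\Omega\times\mathbb{R}\to\mathbb{R}$ is measurable in $x$ and twice continuously differentiable in $y$, and $a(\cdot,0)=0$.
\item\label{A2} For some $a_0\in L^\infty(\Omega)$, we have $\partial_ya\ge a_0$ and $a_0+\ta\ge0$.
\item\label{A3} For $y$ in bounded sets, and uniformly in $x$, the derivatives $\partial_ya$ and $\partial_y^2a$ are bounded and $\partial_y^2a$ is Lipschitz in $y$.
\end{enumerate}

\subsection{Instances}\label{sec:instances}
The objects $\Omega$, $t$, $a$, and $\ta$ are fixed. An \emph{instance of size} $M\in\mathbb{N}$ is a tuple $(f,y_t,\alpha,\tb)$ with $\alpha\ge0$ and $\tb>\ta$ such that
\begin{itemize}
\item $f$ is constant on each cube of the grid $M^{-1}\mathbb{Z}^d$;
\item the values of $f$ and the numbers $y_t$, $\alpha$, $\tb$ belong to $M^{-1}\mathbb{Z}\cap[-M,M]$.
\end{itemize}
To \emph{solve} an instance means to compute the optimal value of \eqref{eq:cost}--\eqref{eq:box} with error at most $1/M$. Polynomial time means time polynomial in $M$ on a Turing machine. All numbers are thus effectively written in unary, so NP-hardness in this format is NP-hardness in the strong sense.

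\section{The state equation}\label{sec:state}
For $u\in\Uad$, equation \eqref{eq:state} has a unique solution $y=\mathcal{S}(u)\in H_0^1(\Omega)\cap C(\bar\Omega)$, and $\mathcal{S}$ is of class $C^2$ in an $L^2(\Omega)$-neighborhood of $\Uad$ \cite[Theorems 3.1 and 3.5]{OQS}. We put $j(u):=J(\mathcal{S}(u),u)$. A control $u\in\Uad$ is \emph{stationary} if $j'(u)(v-u)\ge0$ for all $v\in\Uad$. Local solutions are understood in the sense of $L^2(\Omega)$.

For $0\le q\in L^\infty(\Omega)$, let $G_q$ denote the Dirichlet Green function of $-\Delta+q$ in $\Omega$, and also the associated integral operator. Set $G:=G_0$ and $p_q:=G_q(\cdot,t)$. We use the following standard facts. The kernel $G_q$ is symmetric, positive, and nonincreasing in $q$. The operator $G$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. Finally,
\begin{equation}\label{eq:resolvent}
\sup_{x\in\Omega}\|G(x,\cdot)\|<\infty,\qquad p_q=p_0-G(qp_q).
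\end{equation}
Away from $t$, the function $p_q$ is continuous and satisfies $\Delta p_q=qp_q\ge0$.

\begin{lemma}[reciprocity]\label{lem:recip}
For $u\in\Uad$ and $y=\mathcal{S}(u)$, define $q_u:=u+\int_0^1\partial_ya(\cdot,sy)\,\mathrm{d}s$. Then $0\le q_u\in L^\infty(\Omega)$ and
\begin{equation}\label{eq:recip}
y(t)=(f,p_{q_u}),\qquad \|y\|_{L^\infty(\Omega)}\lesssim\|f\|.
\end{equation}
If $u_k\rightharpoonup u$ in $L^2(\Omega)$ with $u_k\in\Uad$, then $\mathcal{S}(u_k)\to\mathcal{S}(u)$ and $p_{q_{u_k}}-p_{q_u}\to0$ uniformly.
\end{lemma}
\begin{proof}
By \ref{A1}--\ref{A3}, $q_u$ is bounded and nonnegative, and $a(\cdot,y)+uy=q_uy$. Hence $y=G_{q_u}f$, which gives \eqref{eq:recip}. The identities $y=G(f-q_uy)$ and \eqref{eq:resolvent} show that the sequences $\mathcal{S}(u_k)$ and $p_{q_{u_k}}-p_0$ are precompact in $C(\bar\Omega)$. Their limit points solve the equations associated with $u$, whose solutions are unique.
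\end{proof}

In particular, $j$ is weakly lower semicontinuous on $\Uad$ and attains its minimum.

\section{NP-hardness in three dimensions}\label{sec:hard}
In this section $d=3$. We reduce from the NP-complete problem \textsc{Clique} \cite{Karp}: given a graph and an integer $\nu$, decide whether some $\nu$ vertices are pairwise adjacent.

The idea is as follows. We choose $f$ so that $y(t)$ can be made negative only at a high cost, through strong absorption on tiny spots. Each spot is the center of a small ball, called a cell. Let $\theta_i\in[0,1]$ be the normalized mean of the Green function on the $i$th cell. The norm of the control that is needed is essentially proportional to
\[
\Big(\kappa_0+\sum_i\kappa_i\theta_i\Big)\Big(\sum_i\kappa_i\theta_i^2\Big)^{-1/2},
\]
with weights of our choice. This quotient is smallest when $\theta$ is binary and $\sum_i\kappa_i\theta_i=\kappa_0$. Switching a cell off costs almost nothing, but it lowers the Green function on nearby cells, which couples the variables. An absorbing wall makes the coupling decay fast enough for chains of cells to cross without interfering.

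\subsection{Subharmonic functions on a half ball}
Let $B_R$ be the ball of radius $R$ about the origin. Let $B_R^+$ and $S_R^+$ be the parts of $B_R$ and $\partial B_R$ where $x_3>0$, and let $z^*:=(z_1,z_2,-z_3)$. For $R\in[1,2]$, we denote by $\Gamma_R$ the Green function of $-\Delta$ in $B_R^+$. Given a continuous $p\ge0$, let $H_Rp$ be the bounded harmonic function in $B_R^+$ that equals $p$ on $S_R^+$ and zero on the flat part of the boundary. Define
\[
\fm_R(p):=\frac{3}{2\pi R^4}\int_{S_R^+}x_3\,p\,\mathrm{d}S,\qquad
g_0(x):=\frac{3x_3}{2\pi|x|^4}\,\chi_{B_2^+\setminus B_1^+}(x).
\]
Let $\mathcal{P}$ be the set of nonnegative functions in $C(\overline{B_2^+})$ that are subharmonic in $B_2^+$ and vanish where $x_3=0$.

\begin{lemma}[half ball estimates]\label{lem:half}
There is $\ell_0>0$ such that the following holds for all $R\in[1,2]$.
\begin{enumerate}[label=(\roman*)]
\item In $B_R^+$, we have $\Gamma_R(x,z)\lesssim\min\{|x-z|^{-1},\,x_3z_3|x-z|^{-3}\}$ and $\int\Gamma_R(x,z)\,\mathrm{d}z\le x_3$. In $B_{\ell_0}^+$, we have $\Gamma_R(x,z)\gtrsim x_3z_3|x-z|^{-1}|x-z^*|^{-2}$.
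\item If $p\ge0$ is continuous, then $H_Rp(x)=\fm_R(p)\,x_3\,(1+O(|x|))$ in $B_{1/2}^+$.
\item If $p\in\mathcal{P}$, then $p\le H_Rp$ in $B_R^+$ and $\fm_1(p)\le(g_0,p)\le\fm_2(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|x-z^*|^2=|x-z|^2+4x_3z_3$, the Green function of the half space is
\[
\Gamma(x,z)=\frac1{4\pi}\Big(\frac1{|x-z|}-\frac1{|x-z^*|}\Big)
=\frac{x_3z_3}{\pi|x-z||x-z^*|(|x-z|+|x-z^*|)}.
\]
The upper bounds in (i) follow from $\Gamma_R\le\Gamma$ and from the barrier $x_3-x_3^2/2$. For $|z|\le1/2$, the harmonic function $(\Gamma-\Gamma_R)(\cdot,z)$ is at most $Cx_3z_3$ on $\partial B_R^+$, and hence in $B_R^+$. Thus $\Gamma_R\ge\Gamma/2$ in $B_{\ell_0}^+$ if $\ell_0$ is small.

Odd reflection and Poisson's formula give
\[
H_Rp(x)=\frac{R^2-|x|^2}{4\pi R}\int_{S_R^+}\big(|x-z|^{-3}-|x-z^*|^{-3}\big)p(z)\,\mathrm{d}S(z).
\]
The bracket equals $6x_3z_3R^{-5}(1+O(|x|))$, which proves (ii).

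For $p\in\mathcal{P}$ and $R\le R'$, the maximum principle yields $p\le H_Rp\le H_{R'}p$ in $B_R^+$. By (ii), $\fm_R(p)$ is nondecreasing in $R$. Since $(g_0,p)=\int_1^2\fm_R(p)\,\mathrm{d}R$, we obtain (iii).
\end{proof}

\subsection{The cells}
Consider a graph with vertices $v=1,\dots,n_1$ and edges $e=1,\dots,n_2$, and let $2\le\nu<n_1$. Put $n:=\max\{n_0,n_1+n_2\}$. The constant $n_0$ depends only on the fixed data, and is chosen so that all statements below that need $n$ to be large are valid. Set
\[
K:=n^5,\qquad D:=K^{12},\qquad L:=nD.
\]
We introduce disjoint balls, called \emph{cells}, each with a weight.
\begin{itemize}[leftmargin=*]
\item The \emph{row} of the edge $e$ consists of the cells with centers $(i,eD,1)$, $i=1,\dots,L$. They have radius $1/4$ and weight $1$.
\item The \emph{column} of the vertex $v$ consists of the cells with centers $(vD,iK^2,K^2)$, $i=1,\dots,L/K^2$. They have radius $1/(4K)$ and weight $K^3$.
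\item If $v$ is an endpoint of $e$, the cell centered at $(vD,eD,K^2)$ is a \emph{gate}, and its weight is raised to $K^6$.
\end{itemize}
Rows and columns are called \emph{chains}. We number the cells by $i\ge1$, denote their weights by $\kappa_i$, and write $\kappa(F):=\sum_{i\in F}\kappa_i$. A row has weight $L$, a column has weight $KL$ before its gates are raised, and the gates add at most $2nK^6$ in total. Let $\W$ be the total weight, and define
\begin{equation}\label{eq:par1}
\kappa_0:=\W-\Big(\nu K+\binom{\nu}{2}\Big)L,\qquad \gamma:=\frac1{n\W},\qquad \ell:=\frac1{K\W}.
\end{equation}
Since $\nu<n_1$, we have
\begin{equation}\label{eq:sizes}
KL/2\le\kappa_0\le\W\le2nKL\le4n\kappa_0 .
\end{equation}

We now dilate the whole configuration by the factor $\ell/(2L)$, so that it lies in $B_\ell^+$. From here on, $Z_i$ is the $i$th dilated cell, $x_i$ its center, $\rho_i$ its radius, and $h_i$ the third coordinate of $x_i$. Note that $h_i\ge4\rho_i$. The quantities
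\[
I_{ik}:=\frac{\rho_kh_k^2}{|x_i-x_k|^3},\qquad i\ne k,
\]
are invariant under dilations. They will measure the influence of $Z_k$ on $Z_i$.

An ordered pair $(i,k)$ is a \emph{link} if $Z_i$ and $Z_k$ are neighbors in a chain, or if $Z_i$ is a gate and $Z_k$ is the row cell directly below it. The definitions give
\begin{equation}\label{eq:link}
\kappa_iI_{ik}\ge\tfrac14\quad\text{and}\quad h_ih_k\le|x_i-x_k|^2\qquad\text{for every link }(i,k).
\end{equation}
A set $F$ of cells is \emph{closed} if $k\in F$ implies $i\in F$ for every link $(i,k)$. Equivalently, $F$ is a union of chains that contains, with the row of an edge, the columns of both its endpoints. A \emph{clique set} is the union of the $\nu$ columns and the $\binom\nu2$ rows of a clique with $\nu$ vertices. We write $F^c$ for the set of cells outside $F$.

\begin{lemma}[properties of the layout]\label{lem:layout}
\leavevmode
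\begin{enumerate}[label=(\roman*)]
\item If $F$ is closed and $|\kappa(F^c)-\kappa_0|\le L/2$, then $F$ is a clique set.
\item If $F$ is a clique set, then $0\le\kappa_0-\kappa(F^c)\le2nK^6$ and $\sum_{i\notin F}\sum_{k\in F}\kappa_iI_{ik}\lesssim n^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F$ consists of $\nu_1$ columns and $\nu_2$ rows, then
\[
\kappa_0-\kappa(F^c)=\Big((\nu_1-\nu)K+\nu_2-\binom\nu2\Big)L+\Delta_F,\qquad 0\le\Delta_F\le2nK^6<L/2 .
\]
Under the hypothesis of (i), the integer that multiplies $L$ vanishes. Since $\nu_2$ and $\binom\nu2$ are smaller than $K$, we get $\nu_1=\nu$ and $\nu_2=\binom\nu2$. All these edges join the $\nu$ selected vertices, so $F$ is a clique set. The same formula gives the first claim in (ii).

For the second claim we use the coordinates before dilation. Suppose that $x_i$ has distance $s$ from the axis of a chain to which it does not belong. Then $s$ is at least half the spacing of that chain. Comparison with an integral shows that the sum of $I_{ik}$ over the chain is $O(s^{-2})$ for a row and $O(Ks^{-2})$ for a column.

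We first count the gates with weight $K^3$. The contributions of one column to one row, and of one row to one column, are at most a constant times
\[
\sum_{i\in\mathbb{Z}}\frac{K}{i^2+K^4}\lesssim\frac1K
\qquad\text{and}\qquad
\sum_{i\in\mathbb{Z}}\frac{K^3}{i^2K^4+K^4}\lesssim\frac1K,
\]
respectively. Two distinct parallel chains contribute $O(K^2L/D^2)=O(1/K)$. There are at most $n^2$ ordered pairs of chains.

If a gate is not in $F$, then neither its column nor the row below it is in $F$. All other chains have distance at least $D$ from it. The raised weights therefore contribute $O(n^2K^7/D^2)$. The total is $O(n^2/K)=O(n^{-3})$.
\end{proof}

\subsection{The model source}
Let $\rho:=\min_i\rho_i=\ell/(8KL)$, and set
\begin{equation}\label{eq:par2}
\eta:=\ell\rho^3,\qquad \Lambda:=\eta^{-4},\qquad T:=\frac\Lambda\gamma,\qquad r:=\frac1\W\Big(\frac{\ell\rho}{T}\Big)^2 .
\end{equation}
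The numbers $\W$, $\Lambda$, $T$, and the reciprocals of $\gamma$, $\ell$, $\rho$, $\eta$, $r$ are integers bounded by $n^C$.

Let $\phi_i$ be the positive multiple of $(r^2-|x-x_i|^2)_+^3$ with $\|\phi_i\|=1$. The wall is the set $\Sigma:=\{x\in B_{5/2}:|x_3|<\eta\}$; it does not meet any cell. We define
\[
g:=\kappa_0g_0+\sum_i\frac{\kappa_i}{h_i|Z_i|}\chi_{Z_i},\qquad
\psi:=2\sqrt{\kappa_0}\sum_i\frac{\sqrt{\kappa_i}}{h_i}\phi_i,
\]
and the \emph{model source}
\begin{equation}\label{eq:fhat}
\hat f:=g+\frac{\W}{\rho|B_\eta|}\chi_\Sigma-\frac1T\Delta\psi .
\end{equation}
Since $h_i\ge4\rho$, we have $2\|\psi\|\le\W/\rho$.

We call $(q,p)$ a \emph{pair} if $0\le q\in L^\infty(B_3)$, $p\in C(\bar B_3)$, $0\le p\le1$, and $\Delta p=qp$ in $B_3$. For a pair, put
\[
\fw:=\frac1{|B_\eta|}\int_\Sigma p,\qquad \tilde p:=(p-\fw)_+ .
\]
The mean value inequality gives $p\le\fw$ on $\bar B_2\cap\{x_3=0\}$. Hence the restriction of $\tilde p$ to $\overline{B_2^+}$ belongs to $\mathcal{P}$. Since $\psi\in C_c^2(B_3)$,
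\begin{equation}\label{eq:identity}
(\hat f,p)=(g,p)+\frac\W\rho\,\fw-\frac1T(q,\psi p).
\end{equation}
If $\fm_1(\tilde p)>0$, we define
\begin{equation}\label{eq:theta}
\theta_i:=\frac1{H_1\tilde p(x_i)}\fint_{Z_i}\tilde p,\qquad F(p):=\{i:\theta_i\le\tfrac12\}.
\end{equation}
By Lemma~\ref{lem:half}(iii) and the mean value property, $\theta_i\in[0,1]$.

\begin{proposition}[a small potential reveals a clique]\label{prop:sound}
Let $(q,p)$ be a pair with $(\hat f,p)<0$ and $\|q\|\le(1+4\gamma)T$. Then $\|q\|>T/2$ and $\fm_1(\tilde p)>0$. Moreover, no $\theta_i$ equals $1/2$, and $F(p)$ is a clique set.
\end{proposition}
\begin{proof}
We proceed in three steps.

\emph{Step 1. The vector $\theta$ is almost binary.} We insert $\tilde p\le p\le\tilde p+\fw$ into \eqref{eq:identity} and use $\|q\|\|\psi\|/T\le\W/\rho$. This gives
\begin{equation}\label{eq:neg}
(g,\tilde p)<\frac{\|q\|}{T}\,\|\psi\tilde p\| .
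\end{equation}
In particular, $\tilde p$ does not vanish identically in $B_1^+$, so that $\fm:=\fm_1(\tilde p)>0$. Put $P:=H_1\tilde p$ and $s:=\sum_i\kappa_i\theta_i$. By Lemma~\ref{lem:half}, we have $P(x_i)=\fm h_i(1+O(\ell))$ and
\[
(g,\tilde p)\ge(1-C\ell)\,\fm\,(\kappa_0+s).
\]
For $x\in\operatorname{supp}\phi_i$, the mean value inequality on the ball of radius $\rho_i-r$ about $x$ gives $\tilde p(x)\le(1+C\ell)\fint_{Z_i}\tilde p$. Therefore
\[
\|\psi\tilde p\|^2\le(1+C\ell)\,\fm^2\,4\kappa_0\sum_i\kappa_i\theta_i^2 .
\]
We now use the algebraic identity
\[
(\kappa_0+s)^2=4\kappa_0\Big(\sum_i\kappa_i\theta_i^2+\mathcal{E}\Big),\qquad
\mathcal{E}:=\sum_i\kappa_i\theta_i(1-\theta_i)+\frac{(s-\kappa_0)^2}{4\kappa_0}\ge0 .
\]
Since $\sum_i\kappa_i\theta_i^2\le\W$, the last three displays and \eqref{eq:neg} imply
\[
(1-C\ell)\Big(1+\frac{\mathcal{E}}\W\Big)\le\frac{\|q\|^2}{T^2}\le(1+4\gamma)^2 .
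\]
Thus $\|q\|>T/2$ and $\mathcal{E}\lesssim(\gamma+\ell)\W\lesssim1/n$. As $\kappa_i\ge1$, no $\theta_i$ equals $1/2$.

\emph{Step 2. The set $F:=F(p)$ is closed.} Let $(i,k)$ be a link with $k\in F$. The function $\omega:=P-\tilde p$ is nonnegative and superharmonic in $B_1^+$, and its mean over $Z_k$ is at least $P(x_k)/2$. For $x\in\bar Z_k$, the ball of radius $2\rho_k$ about $x$ contains $Z_k$ and lies in $B_1^+$. Hence $\omega\ge P(x_k)/16$ on $\bar Z_k$. Since $\Gamma_1(\cdot,x_k)\lesssim1/\rho_k$ on $\partial Z_k$, the maximum principle gives
\[
\omega\gtrsim\rho_kP(x_k)\,\Gamma_1(\cdot,x_k)\quad\text{in }B_1^+\setminus Z_k .
\]
We average over $Z_i$. By \eqref{eq:link}, $|x_i-x_k^*|^2\le5|x_i-x_k|^2$, so Lemma~\ref{lem:half}(i) yields
\[
1-\theta_i\gtrsim\rho_k\,\frac{h_k}{h_i}\,\frac{h_ih_k}{|x_i-x_k|^3}=I_{ik}.
\]
If $i\notin F$, then $\mathcal{E}\ge\kappa_i(1-\theta_i)/2\gtrsim\kappa_iI_{ik}\ge1/4$. For large $n$ this contradicts Step~1. Hence $i\in F$.

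\emph{Step 3. The weight of $F$.} We have $|s-\kappa(F^c)|\le\sum_i\kappa_i\min\{\theta_i,1-\theta_i\}\le2\mathcal{E}$ and $|s-\kappa_0|\le2\sqrt{\kappa_0\mathcal{E}}$. By \eqref{eq:sizes}, it follows that $|\kappa(F^c)-\kappa_0|\lesssim\sqrt{KL}$. This is at most $L/2$ for large $n$, and Lemma~\ref{lem:layout}(i) applies.
\end{proof}

For the converse, let $F$ be a clique set and $\kappa':=\kappa(F^c)$. We define
\begin{equation}\label{eq:w}
w_1:=\Lambda\Big(\chi_\Sigma+\sum_{k\in F}\chi_{Z_k}\Big),\qquad
w_2:=\frac{(1+\gamma)T}{\sqrt{\kappa'}}\sum_{i\notin F}\sqrt{\kappa_i}\,\phi_i .
\end{equation}
Then $\|w_1\|\le\Lambda=\gamma T$ and $\|w_2\|=(1+\gamma)T$. Both functions vanish where $x_3>1/4$, and both are bounded by $n^C$, uniformly in $F$.

\begin{proposition}[a clique yields a negative observation]\label{prop:complete}
Let $F$ be a clique set, and let $(q,p)$ be a pair with $q\ge w_1$. Then
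\begin{equation}\label{eq:off}
\fw\lesssim\eta,\qquad \fint_{Z_k}p\lesssim\ell h_k\quad\text{for all }k\in F.
\end{equation}
If, in addition, $w_1+w_2\le q\le w_1+w_2+\ell$, then
\begin{equation}\label{eq:negative}
(\hat f,p)\le\frac C{n^3}-\frac{\fm_2(p)}{4n^2}.
\end{equation}
\end{proposition}
\begin{proof}
Testing $\Delta p=qp$ with a cutoff function gives $\int_{B_{5/2}}qp\lesssim1$. The integral of $p$ over $\Sigma\cup\bigcup_{k\in F}Z_k$ is therefore $O(\eta^4)$, which implies \eqref{eq:off}. Put $\fm:=\fm_2(p)\lesssim1$. We prove \eqref{eq:negative} in three steps.

\emph{Step 1. The positive terms.} We have $p\le\tilde p+\fw$, $\tilde p\in\mathcal{P}$, and $\fm_2(\tilde p)\le\fm$. Lemma~\ref{lem:half} thus gives $(g_0,p)\le\fm+C\ell$ and $\fint_{Z_i}p\le(\fm+C\ell)h_i$ for every $i$. Together with \eqref{eq:off}, this yields
\begin{equation}\label{eq:pos}
(g,p)+\frac\W\rho\,\fw\le(\kappa_0+\kappa')\,\fm+C\ell\W .
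\end{equation}

\emph{Step 2. The cells outside $F$.} In $B_2^+$, the function $p+\Gamma_2(qp)$ is harmonic and has the boundary values of $p$. Consequently,
\begin{equation}\label{eq:riesz}
H_2p\le p+\Gamma_2(qp)\le H_2p+\fw .
\end{equation}
Let $k\in F$ and $\mu_k:=\Lambda\int_{Z_k}p$. By Lemma~\ref{lem:half}(i), $\Gamma_2(x_k,\cdot)\gtrsim1/\rho_k$ on $Z_k$. The right inequality in \eqref{eq:riesz}, evaluated at $x_k$, then shows that $\mu_k\lesssim\rho_kh_k$.

Now let $i\notin F$ and $x\in\operatorname{supp}\phi_i$. We use Lemma~\ref{lem:half}(i) and \eqref{eq:par2} to bound the four contributions to $\Gamma_2(qp)(x)$.
\begin{itemize}
\item A cell $k\in F$ contributes at most $C\mu_kh_ih_k|x_i-x_k|^{-3}\lesssim h_iI_{ik}$.
\item The wall contributes at most $C\eta h_i^{-2}\int_\Sigma qp\lesssim\ell h_i$.
\item There are at most $\W$ cells, and the integral of $|x-z|^{-2}$ over any ball of radius $r$ is at most $4\pi r$. By the Cauchy--Schwarz inequality, $w_2$ contributes at most $CT\sqrt{\W r}\lesssim\ell h_i$.
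\item The remainder $q-w_1-w_2$ contributes at most $\ell x_3\lesssim\ell h_i$.
\end{itemize}
The left inequality in \eqref{eq:riesz} and Lemma~\ref{lem:half}(ii) now give
\[
p\ge h_i\Big(\fm-C\ell-C\sum_{k\in F}I_{ik}\Big)\quad\text{on }\operatorname{supp}\phi_i,\qquad i\notin F.
\]

\emph{Step 3. The balance.} By Lemma~\ref{lem:layout}(ii), $\kappa_0/2\le\kappa'\le\kappa_0$. That lemma, Step~2, and $\ell\W=n^{-5}$ imply
\[
\frac1T(q,\psi p)\ge2(1+\gamma)\sqrt{\frac{\kappa_0}{\kappa'}}\sum_{i\notin F}\frac{\kappa_i}{h_i}\int\phi_i^2\,p
\ge2(1+\gamma)\sqrt{\kappa_0\kappa'}\,\fm-\frac C{n^3}.
\]
We insert this bound and \eqref{eq:pos} into \eqref{eq:identity}, and obtain
\[
(\hat f,p)\le\big(\sqrt{\kappa_0}-\sqrt{\kappa'}\big)^2\fm-2\gamma\sqrt{\kappa_0\kappa'}\,\fm+\frac C{n^3}.
\]
By \eqref{eq:sizes}, we have $(\sqrt{\kappa_0}-\sqrt{\kappa'})^2\le(2nK^6)^2/\kappa_0\le8n/K$ and $2\gamma\sqrt{\kappa_0\kappa'}\ge\gamma\kappa_0\ge1/(4n^2)$. This proves \eqref{eq:negative}.
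\end{proof}

\subsection{The reduction}
It remains to place a small copy of the model source inside $\Omega$.

\begin{theorem}[strong NP-hardness]\label{thm:hard}
Let $\Omega\subset\mathbb{R}^3$ be a bounded Lipschitz domain, let $t\in\Omega$, and let $a$ and $\ta$ satisfy \ref{A1}--\ref{A3}. From a graph and an integer $\nu$, one can compute in polynomial time an instance of polynomial size $M$, with $\alpha>0$, and a rational number $J_*$, such that
\[
\begin{aligned}
\min_{\Uad}j&\le J_*-2/M&&\text{if the graph has a clique with $\nu$ vertices,}\\
\min_{\Uad}j&\ge J_*+2/M&&\text{otherwise.}
\end{aligned}
\]
In particular, solving the instances of section~\ref{sec:instances} is NP-hard.
\end{theorem}
\begin{proof}
The cases $\nu<2$ and $\nu\ge n_1$ can be decided directly and replaced by fixed inputs with the same answer. We thus assume that $2\le\nu<n_1$.

\emph{Step 1. The instance.} Fix a rational point $x_0\in\Omega\setminus\{t\}$, and a constant $C_0$ that bounds $p_0$ in a neighborhood of $x_0$. Let $\sigma:=\ell^2$ and $f_\sigma:=\sigma^{-3}\hat f((\cdot-x_0)/\sigma)$. For $0\le q\in L^\infty(\Omega)$, define
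\[
\hat q:=\sigma^2q(x_0+\sigma\,\cdot),\qquad \hat p:=C_0^{-1}p_q(x_0+\sigma\,\cdot).
\]
For large $n$, $(\hat q,\hat p)$ is a pair, and
\begin{equation}\label{eq:scaling}
(f_\sigma,p_q)=C_0(\hat f,\hat p),\qquad \|\hat q\|_{L^2(B_3)}\le\ell\|q\| .
\end{equation}

The function $f_\sigma$ is explicit and bounded by $n^C$. It is Lipschitz with constant $n^C$ on each side of its jump set, which lies in at most $n^C$ rational spheres and planes. We sample it at the centers of a grid of width $1/M_0$ and approximate the samples within $2/M_0$ by elements of $M_0^{-1}\mathbb{Z}$. The resulting grid function $f_\sharp$ satisfies $\|f_\sharp-f_\sigma\|\le n^CM_0^{-1/2}$. We take for $M_0$ a fixed power of $n$ for which this error is at most $n^{-4}$. With $\delta:=n^{-3}$, we then have
\begin{equation}\label{eq:round}
|(f_\sharp-f_\sigma,p_q)|\le n^{-4}\|p_0\|\le\delta\qquad\text{for all }q\ge0 .
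\end{equation}

Let $\varepsilon$ be a fixed negative power of $n$ such that $\varepsilon\|f_\sharp\|\le1/n$. Put $T_k:=(1+k\gamma)T/\ell$ for $k=2,3,4$. These are integers, and consecutive ones differ by $\Lambda/\ell\ge n$. We define
\[
f:=\varepsilon f_\sharp,\qquad y_t:=-2\varepsilon\delta,\qquad \alpha:=\Big(\frac{\varepsilon\delta}{T_4}\Big)^2,\qquad J_*:=\frac\alpha2T_3^2 .
\]
For $\tb$ we take a fixed power of $n$ that exceeds $\ta+\sigma^{-2}\|w_1+w_2\|_{L^\infty}$ for every clique set. These data form an instance of some size $M\le n^C$ with $2/M\le\alpha$, and they are computable in polynomial time.

By \eqref{eq:recip}, all states satisfy $|y|\le1$. Hence, by \ref{A3}, there is a constant $C_1$ with $|\ta|+|q_u-u|\le C_1$ for all $u\in\Uad$. Let $C_2:=C_1|\Omega|^{1/2}$, and set
\[
J_-:=\frac\alpha2(T_2+C_2)^2,\qquad J_+:=\frac\alpha2(T_4-C_2)^2 .
\]
For large $n$, we have $J_-\le J_*-\alpha$ and $J_+\ge J_*+\alpha$.

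\emph{Step 2. If $j(u)<J_+$, then there is a clique.} Let $q:=q_u$. From $j(u)<J_+$ we obtain $\|q\|<T_4$ and $|y(t)-y_t|<\sqrt\alpha\,T_4=\varepsilon\delta$. Thus $y(t)<-\varepsilon\delta$, and \eqref{eq:recip} and \eqref{eq:round} give $(f_\sigma,p_q)<0$. By \eqref{eq:scaling}, the pair $(\hat q,\hat p)$ satisfies the hypotheses of Proposition~\ref{prop:sound}. Therefore $F(\hat p)$ is a clique set.

\emph{Step 3. If there is a clique, then $\min j\le J_-$.} Let $F$ be a clique set. For $s\in[0,1]$, consider the control
\[
u_s:=\ta+\sigma^{-2}(w_1+sw_2)\big((\cdot-x_0)/\sigma\big)\in\Uad .
\]
It satisfies $\|u_s\|\le T_2+C_2$. Put $q:=q_{u_s}$ and $q':=q-(u_s-\ta)$. Then $0\le q'\le C_1$ by \ref{A2}, and hence $w_1+sw_2\le\hat q\le w_1+sw_2+\ell$.

We claim that, uniformly in $s$,
\begin{equation}\label{eq:lower}
\hat p\ge c\quad\text{on }\bar B_2\cap\{x_3\ge\tfrac12\}.
\end{equation}
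The difference $p_{q'}-p_q=G_{q'}((u_s-\ta)p_q)$ is nonnegative and vanishes on $\partial\Omega$. It is subharmonic for $|x-x_0|>3\sigma$, and at most $C_0$ for $|x-x_0|\le3\sigma$. It is therefore at most $3C_0\sigma/|x-x_0|$. On the other hand, $p_{q'}\ge p_{C_1}\ge c$ in a fixed neighborhood of $x_0$. Hence $\hat p(0,0,R_1)\ge c$ for a sufficiently large constant $R_1$. In $B_{2R_1}\cap\{x_3>1/4\}$ we have $\Delta\hat p=\hat q\hat p$ with $0\le\hat q\le\ell$. Harnack's inequality now gives \eqref{eq:lower}.

For $s=1$, \eqref{eq:lower} shows that $\fm_2(\hat p)\ge c$. Proposition~\ref{prop:complete} then yields $(f_\sigma,p_q)\le-cn^{-2}\le-4\delta$, so that $\mathcal{S}(u_1)(t)\le-3\varepsilon\delta$.

For $s=0$, we have $\|\hat q\|\le T/2$. Proposition~\ref{prop:sound} then shows that $(f_\sigma,p_q)\ge0$, so that $\mathcal{S}(u_0)(t)\ge-\varepsilon\delta$.

By continuity, there is $s\in(0,1)$ with $\mathcal{S}(u_s)(t)=y_t$. For this control, $j(u_s)\le J_-$.
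\end{proof}

\begin{remark}[variants]
For $a\equiv0$, we may multiply $f$ and $y_t$ by the integer $\alpha^{-1/2}$. Hardness then holds with $\alpha=1$, even for the absolute error $1/2$. Steps~2 and~3 also bound the least norm of a control with $y(t)=y_t$. It is at most $T_2+C_2$ if there is a clique. Otherwise, every such control has norm at least $T_4-C_2$. In three dimensions, it is thus NP-hard to compute the least norm of an admissible potential that explains one scalar measurement.
\end{remark}

The construction also gives a statement that involves no complexity hypothesis.

\begin{corollary}[number of local solutions]\label{cor:many}
Under the assumptions of Theorem~\ref{thm:hard}, there is $c>0$ such that, for infinitely many $M$, some instance of size $M$ with $\alpha>0$ has at least $2^{M^c}$ local solutions.
\end{corollary}
\begin{proof}
Step~2 of the previous proof assigns a clique set $F_u:=F(\hat p)$ to every $u\in\Uad$ with $j(u)<J_+$. For such controls, no $\theta_i$ equals $1/2$. By Lemma~\ref{lem:recip}, $F_{u_k}=F_u$ for large $k$ whenever $u_k\rightharpoonup u$ within this sublevel set. Hence, for each clique set $F$, the set
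\[
\mathcal{U}_F:=\{u\in\Uad:\ j(u)\le J_-,\ F_u=F\}
\]
is weakly sequentially compact. It contains the control $u_s$ found in Step~3. Indeed, \eqref{eq:off} and \eqref{eq:lower} give $\theta_k\lesssim\ell$ for $k\in F$, so $F\subset F_{u_s}$, and nested clique sets coincide.

Let $\bar u$ minimize $j$ over $\mathcal{U}_F$. Every admissible $u$ close to $\bar u$ with $j(u)<j(\bar u)$ would belong to $\mathcal{U}_F$, so $\bar u$ is a local solution. Finally, the complete graph on $2\nu$ vertices has at least $2^\nu$ clique sets, while $M\le\nu^C$.
\end{proof}

\section{Tractable classes}\label{sec:easy}
The instances constructed above have a large upper bound $\tb$, a positive $\alpha$, and a source that changes sign. We now show that, for the linear equation, each of these three features is needed. In this section $d\in\{2,3\}$, $a\equiv0$, and $\ta\ge0$. Thus $q_u=u$ and $y(t)=(f,p_u)$.

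\subsection{Convexity with respect to the Green function}
We use the 3G inequality for bounded Lipschitz domains \cite{CFZ}, \cite[Chapter 6]{CZ}:
\[
k(x,z):=\frac{G(x,z)\,p_0(z)}{p_0(x)}\lesssim\Psi(|x-z|)+\Psi(|z-t|),
\]
where $\Psi(s)=1/s$ if $d=3$ and $\Psi(s)=\max\{1,-\log s\}$ if $d=2$. It implies that
\[
\tau:=|\Omega|^{1/2}\sup_{x\in\Omega\setminus\{t\}}\|k(x,\cdot)\|<\infty .
\]
The integral operator $\mathcal{T}$ with kernel $k$ is therefore compact on $L^2(\Omega)$. Its norm is at most $\tau$, and $\mathcal{T}1\le\tau$.

For $u\in\Uad$, put $\varrho_u:=p_u/p_0$. We have
\begin{equation}\label{eq:varrho}
\varrho_u=1-\mathcal{T}(u\varrho_u),\qquad e^{-\tau\tb}\le\varrho_u\le1 .
\end{equation}
The identity is \eqref{eq:resolvent}. For the lower bound, let $\mathsf{k}_s$ be the Dirichlet heat kernel with pole $t$. Then $\int_0^\infty\mathsf{k}_s\,\mathrm{d}s=p_0$ and $\int_0^\infty s\,\mathsf{k}_s\,\mathrm{d}s=Gp_0\le\tau p_0$. Jensen's inequality gives $p_u\ge p_{\tb}=\int_0^\infty e^{-\tb s}\mathsf{k}_s\,\mathrm{d}s\ge e^{-\tau\tb}p_0$.

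Let $Q_1,Q_2,\dots$ be an enumeration of the dyadic cubes contained in $\Omega$.

\begin{lemma}[finitely many concave directions]\label{lem:finite}
For every $\tb_0>0$ there is an integer $m=m(\Omega,t,\tb_0)\ge0$ such that
\[
5\tb_0^2e^{2\tau\tb_0}\|\mathcal{T}z\|^2\le\frac13\|z\|^2+m\sum_{i=1}^m(\chi_{Q_i},p_0\mathcal{T}z)^2\qquad\forall z\in L^2(\Omega).
\]
If $\tau\tb_0\le1/5$, one can take $m=0$.
\end{lemma}
\begin{proof}
Suppose that, for every $m$, a unit vector $z_m$ violates the inequality. Along a subsequence, $z_m\rightharpoonup z$ and $\mathcal{T}z_m\to\mathcal{T}z$. The left side stays bounded, so $(\chi_{Q_i},p_0\mathcal{T}z)=0$ for all $i$. Hence $\mathcal{T}z=0$. This is impossible, because the left side exceeds $1/3$. The last claim follows from $e^{2/5}/5<1/3$.
\end{proof}

Let $\tb\le\tb_0$. For $\xi\in\mathbb{R}^m$, we introduce an augmented functional and its stationarity gap:
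\[
j_\xi(u):=j(u)+\frac{\alpha m}2\sum_{i=1}^m\big((\chi_{Q_i},p_u)-\xi_i\big)^2,\qquad
\mathfrak{g}_\xi(u):=\max_{v\in\Uad}(\nabla j_\xi(u),u-v).
\]
The added terms track, at the same point $t$, the states generated by the sources $\chi_{Q_i}$. Differentiation gives
\begin{equation}\label{eq:grad}
\nabla j_\xi(u)=\alpha u-p_u\,G_u\Big[\big((f,p_u)-y_t\big)f+\alpha m\sum_{i=1}^m\big((\chi_{Q_i},p_u)-\xi_i\big)\chi_{Q_i}\Big].
\end{equation}

\begin{theorem}[stationarity controls the global error]\label{thm:dominance}
Let $a\equiv0$ and $0\le\ta<\tb\le\tb_0$, and let $m$ be as in Lemma~\ref{lem:finite}. For all $f\in L^2(\Omega)$, $y_t\in\mathbb{R}$, $\alpha\ge0$, $\xi\in\mathbb{R}^m$, and $u,v\in\Uad$,
\begin{equation}\label{eq:dominance}
j_\xi(v)\ge j_\xi(u)-e^{\tau\tb}\,\mathfrak{g}_\xi(u)+\frac{\alpha\,e^{-2\tau\tb}}{12(1+\tau\tb)^2}\|v-u\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
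For $s\in[0,1]$, define
\[
\varrho^s:=(1-s)\varrho_u+s\varrho_v,\qquad u^s:=\frac{(1-s)u\varrho_u+sv\varrho_v}{\varrho^s}.
\]
The function $u^s$ is a pointwise convex combination of $u$ and $v$, so $u^s\in\Uad$. Adding the equations for $p_u$ and $p_v$ shows that $p_{u^s}=(1-s)p_u+sp_v$. All tracking terms in $j_\xi(u^s)$ are therefore convex quadratics in $s$.

Put $z:=v\varrho_v-u\varrho_u$. By \eqref{eq:varrho}, $\varrho_v-\varrho_u=-\mathcal{T}z$. A direct calculation, Young's inequality, and \eqref{eq:varrho} give
\[
\frac{\partial^2}{\partial s^2}\frac{(u^s)^2}2
=\frac{z^2+4u^sz\,\mathcal{T}z+3(u^s\mathcal{T}z)^2}{(\varrho^s)^2}
\ge\frac{z^2}2-5\tb^2e^{2\tau\tb}(\mathcal{T}z)^2 .
\]
The added tracking terms have second derivative $\alpha m\sum_i(\chi_{Q_i},p_0\mathcal{T}z)^2$. By Lemma~\ref{lem:finite}, the second derivative of $s\mapsto j_\xi(u^s)$ is at least $\alpha\|z\|^2/6$. Since $\partial_su^s=(v-u)\varrho_v/\varrho_u$ at $s=0$, Taylor's formula yields
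\[
j_\xi(v)\ge j_\xi(u)-\int_\Omega\nabla j_\xi(u)\,(u-v)\,\frac{\varrho_v}{\varrho_u}\,\mathrm{d}x+\frac\alpha{12}\|z\|^2 .
\]
The constraints are pointwise, so $\mathfrak{g}_\xi(u)$ is the integral of the nonnegative function
\[
x\mapsto\max_{\ta\le\lambda\le\tb}\nabla j_\xi(u)(x)\,(u(x)-\lambda).
\]
As $0<\varrho_v/\varrho_u\le e^{\tau\tb}$, the integral in the previous bound is at most $e^{\tau\tb}\mathfrak{g}_\xi(u)$. Finally, $(v-u)\varrho_v=z+u\mathcal{T}z$, whence $\|v-u\|\le e^{\tau\tb}(1+\tau\tb)\|z\|$.
\end{proof}

\begin{corollary}[uniqueness for all data]\label{cor:unique}
Let $a\equiv0$ and $0\le\ta<\tb\le1/(5\tau)$. For all $f\in L^2(\Omega)$, $y_t\in\mathbb{R}$, and $\alpha>0$, there is exactly one stationary control $\bar u$, and
\[
j(u)\ge j(\bar u)+\frac\alpha{26}\|u-\bar u\|^2\qquad\forall u\in\Uad .
\]
\end{corollary}
\begin{proof}
Here $m=0$ and $j_\xi=j$. A global solution exists and is stationary. At any stationary control the gap vanishes, and \eqref{eq:dominance} gives the stated bound, because $12e^{2/5}(6/5)^2<26$. Uniqueness follows from this bound.
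\end{proof}

\subsection{Polynomial time algorithms}
We now assume that $\Omega$ is a Lipschitz polytope with rational vertices, and that $t$ and $\ta$ are rational. For such domains there is $\beta\in(1/2,1]$ such that $G$ maps $L^2(\Omega)$ boundedly into $H^{1+\beta}(\Omega)$ \cite{Dauge}.

We use continuous piecewise linear elements on uniform refinements, of width $h$, of a fixed rational triangulation. Let $y_h$ be the Galerkin approximation of $y=G_u\varphi$, where $\varphi\in L^2(\Omega)$ and $u\in\Uad$. C\'ea's lemma, interpolation, and the inverse estimate $\|v_h\|_{L^\infty(\Omega)}\lesssim h^{-1/2}\|\nabla v_h\|$ give
\begin{equation}\label{eq:fem}
\|y-y_h\|_{L^\infty(\Omega)}\lesssim(1+\tb)^Ch^{\beta-1/2}\|\varphi\| .
\end{equation}
Let $p_h$ be the Galerkin approximation of $p_u$. Since $(\varphi,p_u-p_h)=(y-y_h)(t)$, we also have $\|p_u-p_h\|\lesssim(1+\tb)^Ch^{\beta-1/2}$.

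\begin{lemma}[computing almost stationary controls]\label{lem:descent}
Consider an instance of size $M$. Let $\xi\in N^{-1}\mathbb{Z}^m$ with $|\xi|\le N$, where $N\in\mathbb{N}$. For fixed $m$, one can compute in time polynomial in $M$ and $N$ a piecewise constant $u\in\Uad$ with $\mathfrak{g}_\xi(u)\le1/N$, and the value $j(u)$ within $1/N$.
\end{lemma}
\begin{proof}
By \eqref{eq:resolvent} and the resolvent identity,
\[
\|p_u-p_v\|\lesssim\|u-v\|,\qquad \|(G_u-G_v)\varphi\|_{L^\infty(\Omega)}\lesssim\|u-v\|\,\|\varphi\| .
\]
In view of \eqref{eq:grad}, there is a polynomially bounded integer $A$ with the following property. On $\Uad$, it bounds $j_\xi$, $\|\nabla j_\xi\|$, the Lipschitz constant of $\nabla j_\xi$, and the diameter of $\Uad$. Put $\zeta:=1/(13AN)$.

The functions $p_u$ are bounded in $W^{1,4/3}(\Omega)$, because $\|up_u\|_{L^1(\Omega)}\le1$. The second factor in \eqref{eq:grad} has a polynomially bounded H\"older norm. Together with \eqref{eq:fem}, this allows us to fix one mesh of polynomial size with the following property. For each admissible $u$ that is piecewise constant on the mesh, two finite element solves, elementwise averaging, and rounding to a fixed denominator produce a piecewise constant $\tilde g$ with $\|\tilde g-\nabla j_\xi(u)\|\le\zeta$. They also produce $j(u)$ within $1/N$.

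Starting from $u=\ta$, we iterate $u^+:=\min\{\tb,\max\{\ta,u-\tilde g/A\}\}$. All iterates have a common denominator of polynomial size. With $e:=u^+-u$, we have
\[
(\tilde g+Ae,\,v-u^+)\ge0\qquad\forall v\in\Uad .
\]
The choice $v=u$ gives $j_\xi(u^+)\le j_\xi(u)-\frac A2\|e\|^2+\zeta\|e\|$. As long as $\|e\|\ge4\zeta/A$, each step lowers $j_\xi$ by at least $4\zeta^2/A$. Hence $\|e\|<4\zeta/A$ after at most $A^2/\zeta^2$ steps. At that iterate, for all $v\in\Uad$,
\[
(\nabla j_\xi(u),u-v)\le\zeta A+\|\tilde g\|\|e\|+A^2\|e\|\le13A\zeta=1/N. \qedhere
\]
\end{proof}

\begin{theorem}[three tractable classes]\label{thm:easy}
Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a Lipschitz polytope with rational vertices. Let $t\in\Omega$ and $\ta\ge0$ be rational, and let $a\equiv0$. Each of the following classes of instances can be solved in polynomial time:
\begin{enumerate}[label=(\roman*)]
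\item the instances with $\tb\le\tb_0$, for any fixed $\tb_0$;
\item the instances with $\alpha=0$;
\item the instances with $f\ge0$ or $f\le0$.
\end{enumerate}
In case (i), the degree of the polynomial depends only on $\Omega$, $t$, and $\tb_0$, and the algorithm also returns a control $u\in\Uad$ with $j(u)\le\min j+1/M$.
\end{theorem}
\begin{proof}
(i) In this part, constants may depend on $\tb_0$. Let $\bar u$ be a global solution. The numbers $(\chi_{Q_i},p_{\bar u})$ lie in $[0,C]$. For every $\xi\in N^{-1}\mathbb{Z}^m\cap[0,C]^m$, we compute a control $u_\xi$ by Lemma~\ref{lem:descent}, and we return the one with the smallest computed value of $j$. One of these vectors $\xi$ satisfies $|\xi_i-(\chi_{Q_i},p_{\bar u})|\le1/N$ for all $i$. For this $\xi$, Theorem~\ref{thm:dominance} gives
\[
j(u_\xi)\le j_\xi(u_\xi)\le j_\xi(\bar u)+\frac{e^{\tau\tb_0}}N\le j(\bar u)+\frac{\alpha m^2}{2N^2}+\frac{e^{\tau\tb_0}}N .
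\]
It suffices to take for $N$ a large constant multiple of $M$. There are $O(M^m)$ vectors $\xi$.

(ii) Let $y^+,y^-\in H_0^1(\Omega)$ solve the monotone equations
\[
-\Delta y^++\min\{\ta y^+,\tb y^+\}=f,\qquad -\Delta y^-+\max\{\ta y^-,\tb y^-\}=f .
\]
Both functions are states of controls with values in $\{\ta,\tb\}$. By the comparison principle, $y^-\le\mathcal{S}(u)\le y^+$ for all $u\in\Uad$. Since $\Uad$ is connected, the attainable values of $y(t)$ form the interval $[y^-(t),y^+(t)]$. The optimal value is half the squared distance from $y_t$ to this interval.

The nonlinearities are nondecreasing and Lipschitz with constant $\tb$, so \eqref{eq:fem} holds for the Galerkin approximations of $y^\pm$. These minimize strongly convex functions with Lipschitz gradients and polynomially bounded condition numbers. Gradient descent computes them to the required accuracy in polynomial time.

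(iii) After changing the signs of $f$ and $y_t$, we may assume that $f\ge0$. The Feynman--Kac formula \cite{CZ} represents $(f,p_u)$ as an average, with nonnegative weights, of exponentials of linear functionals of $u$. Thus $u\mapsto(f,p_u)$ is convex and nonincreasing, and
\[
j_+(u):=\frac12\big((f,p_u)-y_t\big)_+^2+\frac\alpha2\|u\|^2
\]
is convex. We claim that
\[
\min_{\Uad}j=\min_{\Uad}j_++\frac12\big(y_t-(f,p_{\ta})\big)_+^2 .
\]
If $y_t\ge(f,p_{\ta})$, the control $u=\ta$ minimizes both $j$ and $j_+$. Otherwise, any $u$ with $(f,p_u)<y_t$ can be moved along the segment towards $\ta$ until $(f,p_u)=y_t$, and this does not increase $\|u\|$. The claim follows.

The proof of Lemma~\ref{lem:descent} applies to $j_+$, with $m=0$ and without any restriction on $\tb$. For a convex functional, the stationarity gap bounds the error in the value. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

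\bibitem{ADH}
{\sc A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze}, {\em Global minima for semilinear optimal control problems}, Comput. Optim. Appl., 65 (2016), pp.~261--288.

\bibitem{AVB2}
{\sc G.~Angeris, J.~Vu\v{c}kovi\'c, and S.~Boyd}, {\em Convex restrictions in physical design}, Sci. Rep., 11 (2021), 12976.

\bibitem{AVB}
{\sc G.~Angeris, J.~Vu\v{c}kovi\'c, and S.~Boyd}, {\em Heuristic methods and performance bounds for photonic design}, Opt. Express, 29 (2021), pp.~2827--2854.

\bibitem{CCM}
{\sc E.~Casas, K.~Chrysafinos, and M.~Mateos}, {\em Bilinear control of semilinear elliptic PDEs: convergence of a semismooth Newton method}, Numer. Math., 157 (2025), pp.~143--163.

\bibitem{CH}
{\sc C.~Christof and D.~Hafemeyer}, {\em On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250, 2020.

\bibitem{CZ}
{\sc K.~L. Chung and Z.~Zhao}, {\em From Brownian Motion to Schr\"odinger's Equation}, Springer, Berlin, 1995.

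\bibitem{CFZ}
{\sc M.~Cranston, E.~Fabes, and Z.~Zhao}, {\em Conditional gauge and potential theory for the Schr\"odinger operator}, Trans. Amer. Math. Soc., 307 (1988), pp.~171--194.

\bibitem{Dauge}
{\sc M.~Dauge}, {\em Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

\bibitem{FHH}
{\sc I.~Fatkhullin, N.~He, and Y.~Hu}, {\em Stochastic optimization under hidden convexity}, arXiv:2401.00108.

\bibitem{JN}
{\sc D.~S. Johnson and K.~A. Niemi}, {\em On knapsacks, partitions, and a new dynamic programming technique for trees}, Math. Oper. Res., 8 (1983), pp.~1--14.

\bibitem{KM}
{\sc B.~Kaltenbacher and P.~Manns}, {\em Locally-averaged McCormick relaxations for discretization-regularized inverse problems}, arXiv:2601.01995, 2026.

\bibitem{Karp}
{\sc R.~M. Karp}, {\em Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, New York, 1972, pp.~85--103.

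\bibitem{KV}
{\sc A.~Kr\"oner and B.~Vexler}, {\em A priori error estimates for elliptic optimal control problems with a bilinear state equation}, J. Comput. Appl. Math., 230 (2009), pp.~781--802.

\bibitem{LM}
{\sc S.~Leyffer and P.~Manns}, {\em McCormick envelopes in mixed-integer PDE-constrained optimization}, arXiv:2406.07891, 2024.

\bibitem{OP}
{\sc W.~Oettli and W.~Prager}, {\em Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides}, Numer. Math., 6 (1964), pp.~405--409.

\bibitem{OQS}
{\sc E.~Ot\'arola, D.~Quero, and M.~Sasso}, {\em A bilinear pointwise tracking optimal control problem for a semilinear elliptic PDE}, arXiv:2512.12854, 2025.

\bibitem{OQS2}
{\sc E.~Ot\'arola, D.~Quero, and M.~Sasso}, {\em Finite element error estimates for a bilinear optimal control problem with pointwise tracking governed by a semilinear elliptic PDE}, arXiv:2609.31987, 2026.

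\bibitem{Pighin}
{\sc D.~Pighin}, {\em Nonuniqueness of minimizers for semilinear optimal control problems}, J. Eur. Math. Soc., 25 (2023), pp.~2127--2162.

\bibitem{PM}
{\sc M.~Pokotylo and P.~Manns}, {\em McCormick relaxations for PDE-constrained optimization on multi-dimensional domains}, arXiv:2609.08614, 2026.

\bibitem{RK}
{\sc J.~Rohn and V.~Kreinovich}, {\em Computing exact componentwise bounds on solutions of linear systems with interval data is NP-hard}, SIAM J. Matrix Anal. Appl., 16 (1995), pp.~415--420.

\bibitem{Vavasis}
{\sc S.~A. Vavasis}, {\em Approximation algorithms for indefinite quadratic programming}, Math. Programming, 57 (1992), pp.~279--311.

\end{thebibliography}

\end{document}
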